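# Which Restrictions Keep the Forwards-Backwards VAR Estimator Stable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forwards-backwards (FB) estimator of a lag-one vector autoregression is stable on every data record whose consecutive pairs have a non-singular sample covariance. Rong and Solo showed that, for one choice of weighting matrix, this guarantee survives a rank restriction. We ask which other restrictions it survives, and give necessary and sufficient conditions in three settings. For a fixed weight and a linear model class containing the identity, the class must be closed under time reversal and under squaring. For a fixed diagonal weight and an arbitrary sparsity pattern, no directed cycle may use an entry of a $2\times2$ submatrix with exactly three free entries. For the data-dependent weight of Rong and Solo and a pattern containing the diagonal, the pattern must be full block triangular up to ordering. We also show that, for every weight, every local minimizer under a rank restriction is stable.

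## 1. Introduction

The lag-one vector autoregression (VAR(1)) is a basic model in system identification and econometrics. Its transition matrix has $n^2$ entries, so it is often fitted under restrictions. Common ones are low rank, zeros expressing Granger non-causality, and linear relations expressing physical symmetries [1][2][3].

The fitted model is usually required to be stable, and least squares does not ensure this. Mari et al. [4] correct an unstable estimate by semidefinite programming. Jongeneel et al. [5] do so by solving a linear quadratic regulator problem. Heaps et al. [6] combine stability with sparsity through a Bayesian prior.

The FB method of Burg [7], Nuttall [8] and Strand [9] needs no correction. It minimizes a weighted sum of forwards and backwards squared errors, and the minimizer is automatically stable. Rong and Solo gave a direct proof in [10]. In [11] they found a closed-form stable estimator of reduced rank for one particular weight. They left other weights aside, and noted the difficulty of reconciling stability with sparsity. Burg-type methods have also been developed for subsets of lags [12] and for matrix autoregressions [13].

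Under a linear restriction the FB estimator still solves a system of linear equations. So it is natural to ask for which restrictions it is still automatically stable. We know of no earlier treatment of this question.

The closest earlier ideas come from two other areas. First, spaces of symmetric matrices closed under squaring (Jordan algebras) appear in covariance modelling in the work of Jensen [14]. Forbes and Lauritzen [15] showed that score matching agrees with maximum likelihood on such models, and the FB criterion has the form of a Gaussian score matching loss. Second, contractive and positive projections are known to be tied to Jordan structure [16][17], and Livshits [18] described the zero-one patterns whose entrywise multiplication is contractive. Our Theorem 3B is in the spirit of these results. Our main theorems assume a bound only on the spectral radius, and need different arguments.

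Section 2 sets up the restricted estimator. We then obtain:

1. in Section 3, the linear classes for which a fixed weight always supplies a Lyapunov function, together with stability under rank restrictions for every weight;
2. in Section 4, the linear classes containing the identity that keep stability under a fixed weight;
3. in Section 5, the sparsity patterns that keep stability under a fixed diagonal weight, and those containing the diagonal that keep it under the weight of [11].

Section 6 has examples and Section 7 has conclusions. The longer proofs are in the appendix.

**Notation.** $\rho(X)$ is the spectral radius, $\|X\|_2$ the spectral norm and $\|X\|$ the Frobenius norm. Orthogonality refers to $\langle X,Y\rangle=\operatorname{tr}(XY')$. We write $X\circ Y=\frac12(XY+YX)$, $[X,Y]=XY-YX$ and $X_s=\frac12(X+X')$. $X>0$ means positive definite. $X$ is stable if $\rho(X)<1$, and is a contraction if $\|X\|_2\le1$.

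## 2. VAR(1) and the Restricted FB Estimator

The model is $y_t=Fy_{t-1}+w_t$, where $y_t\in\mathbb R^n$ and $w_t$ is white noise. Given one record $y_0,\dots,y_T$, put
$$Y_0=[y_0\cdots y_{T-1}],\qquad Y_1=[y_1\cdots y_T],\qquad S_{ij}=\tfrac1TY_iY_j'.$$
Call the record *regular* if $\left[\begin{smallmatrix}S_{11}&S_{10}\\S_{01}&S_{00}\end{smallmatrix}\right]>0$. Its largest canonical correlation then satisfies
$$\hat\kappa=\|S_{11}^{-1/2}S_{10}S_{00}^{-1/2}\|_2<1 .$$

For a weight $P>0$ let $F_b=PF'P^{-1}$. When $P$ is the steady state variance $\Pi$, this is the transition matrix of the time-reversed process. The FB criterion is
$$J(F;P)=\tfrac1T\|P^{-1/2}(Y_1-FY_0)\|^2+\tfrac1T\|P^{-1/2}(Y_0-F_bY_1)\|^2 .$$

A *class* is a linear space $\mathcal L$ of real $n\times n$ matrices. On a regular record $J$ is strictly convex. So it has a unique minimizer $\hat F_{\mathcal L}$ over $\mathcal L$, which is continuous in $P$ and the $S_{ij}$. The weight may be fixed or computed from the record. The choice in [11] is $P=S_{11}$.

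**Definition.** $\mathcal L$ is *safe* for the weight $P$ if $\hat F_{\mathcal L}$ is stable on every regular record.

If $P=RR'$, the change of coordinates $y\mapsto R^{-1}y$ replaces $P$ by $I$, $F$ by $X=R^{-1}FR$ and $F_b$ by $X'$. It leaves $\hat\kappa$ unchanged. For $P=I$, the estimator is the solution $X\in\mathcal L$ of
$$S_{11}X+XS_{00}-2S_{10}\ \perp\ \mathcal L. \tag{2.1}$$

Call a pair $(A,C)$ *admissible* if $A>0$ and $A^{-1/2}CA^{-1/2}$ is a contraction. Equivalently, $A>0$ and $\left[\begin{smallmatrix}A&C\\C'&A\end{smallmatrix}\right]\ge0$. Let $\hat F(A,C)$ be the estimator computed from $S_{00}=S_{11}=A$ and $S_{10}=C$.

**Lemma 2.** Every admissible pair is a limit of sample moments of regular records. If $\rho(\hat F(A,C))>1$, there is a stationary Gaussian VAR(1) for which $\hat F_{\mathcal L}$ converges with probability one to a matrix of spectral radius above one. In particular, $\mathcal L$ is not safe.

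*Proof.* Multiply $C$ by a number slightly below one. The stationary Gaussian VAR(1) with transition matrix $CA^{-1}$ and noise variance $A-CA^{-1}C'>0$ has variance $A$ and lag-one covariance $C$. Now use the ergodic theorem and continuity. $\square$

We write $\pi$ for the orthogonal projection onto $\mathcal L$. For $P=I$, (2.1) gives $\hat F(I,C)=\pi C$.

## 3. Classes that Keep the Lyapunov Function

Group the singular value decomposition of $X\neq0$ by distinct singular values:
$$X=\sum_j\sigma_jW_j,\qquad \sigma_1>\sigma_2>\dots>0 .$$
We call the partial isometries $W_j$ the *parts* of $X$, and $W_1$ its *leading part*. The next lemma is Burg's scalar argument applied to singular vectors.

**Lemma 3.** Let $P=I$ and let the record be regular. Let $W=\sum_ju_jv_j'$ be a non-empty sum over singular pairs of $X$ with a common singular value $\sigma$. If the derivative of $J$ at $X$ in the direction $W$ is zero, then $\sigma\le\hat\kappa$.

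*Proof.* Since $Xv_j=\sigma u_j$ and $X'u_j=\sigma v_j$, the hypothesis reads
$$\sigma\sum_j(u_j'S_{11}u_j+v_j'S_{00}v_j)=2\sum_ju_j'S_{10}v_j .$$
For all $u,v$ we have $2u'S_{10}v\le\hat\kappa\,(u'S_{11}u+v'S_{00}v)$. $\square$

**Theorem 3A. Stability with Rank Reduction.** Let the record be regular, let $P>0$, and let $\mathcal L$ be closed under $F\mapsto FF_bF$. For any $m$, every local minimizer $F$ of $J(\cdot\,;P)$ on $\{F\in\mathcal L:\operatorname{rank}F\le m\}$ satisfies
$$\rho(F)\le\|P^{-1/2}FP^{1/2}\|_2\le\hat\kappa<1 .$$

*Proof.* Take $P=I$ and let $X\ne0$ be a local minimizer. The iterates of $Y\mapsto YY'Y$, started at $X/\sigma_1$, converge to $W_1$. So $W_1\in\mathcal L$. For small $t$, the matrix $X+tW_1$ lies in $\mathcal L$ and has the same rank as $X$. Lemma 3 now applies. $\square$

**Theorem 3B.** Fix $P>0$. The Lyapunov inequality $\hat F_{\mathcal L}P\hat F_{\mathcal L}'<P$ holds on every regular record if and only if $\mathcal L$ is closed under $F\mapsto FF_bF$.

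*Proof.* See the appendix.

*Remarks.*

(a) The class of all matrices satisfies the condition for every $P$. So the reduced-rank FB estimator is stable for every weight, and a global minimizer is not needed. The stability statement of [11, Theorem 4B] is the case $P=S_{11}$.

(b) In Theorem 3A the weight may depend on the record. If the true $F$ lies in $\mathcal L$, the sample moments are consistent and $P\to\Pi$, then (2.1) and continuity show that $\hat F_{\mathcal L}$ is consistent.

## 4. Classes Containing the Identity

A stable matrix need not satisfy the Lyapunov inequality for the given $P$. So a class that fails the test of Theorem 3B could still be safe. We now show that this cannot happen when the class contains the identity.

**Theorem 4. Time Reversal and Squaring.** Fix $P>0$ and let $I\in\mathcal L$. The following are equivalent.

1. $\mathcal L$ is safe for $P$.
2. $F\in\mathcal L$ implies $F_b\in\mathcal L$ and $F^2\in\mathcal L$.
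3. $F\in\mathcal L$ implies $FF_bF\in\mathcal L$.

If they fail, there is a stationary Gaussian VAR(1) for which $\hat F_{\mathcal L}$ converges with probability one to a matrix of spectral radius above one.

*Proof.* See the appendix.

*Remarks.*

(c) $F^2$ is the transition matrix of the process observed at every second step. So the condition says that the model class is preserved by reversing time and by halving the sampling rate.

(d) Closure under squaring does not involve $P$. A class that contains $I$ and lacks this property is unsafe for every fixed weight.

(e) By Theorem 3A, a safe class in Theorem 4 keeps its guarantee when any rank restriction is added.

## 5. Sparsity Patterns

A *pattern* is a set $\mathcal E$ of free entries. Its class consists of the matrices that vanish outside $\mathcal E$. We regard a free entry $(i,j)$ as an edge $j\to i$ of the Granger causality graph. A free diagonal entry is a cycle of length one.

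Link two free entries if they share a row or a column, and call the connected components *blocks*. A block is *rectangular* if it is the product of a set of rows and a set of columns. An edge is *bad* if its block is not rectangular. As shown in the appendix, this is the same as lying in a $2\times2$ submatrix with exactly three free entries.

**Theorem 5A. Arbitrary Patterns.** Fix a diagonal $P>0$. A pattern is safe for $P$ if and only if no directed cycle contains a bad edge. In that case $\rho(\hat F_{\mathcal L})\le\hat\kappa$ on every regular record.

*Proof.* See the appendix.

In most applications each variable may depend on its own past, so the pattern contains the diagonal. Then every fixed weight can be treated.

**Corollary 5B.** Fix any $P>0$. A pattern containing the diagonal is safe for $P$ if and only if, after reordering the variables, it is block diagonal with full blocks and $P$ is block diagonal with the same blocks.

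*Proof.* Sufficiency follows from Theorem 4. Conversely, suppose the pattern is safe. Closure under squaring makes the relation $\mathcal E$ transitive.

The class contains all diagonal matrices, so its invariant subspaces are coordinate subspaces. Also $F_b$ is the adjoint of $F$ for the inner product $x'P^{-1}y$. Hence the complement of an invariant subspace in this inner product is invariant, and must be the complementary coordinate subspace. It follows that $\mathcal E$ is symmetric and that $P^{-1}$ has the stated block form. $\square$

For the weight used in [11] the answer is different. Call a pattern *full block triangular* if, after reordering the variables, its free entries are exactly those on or below a block diagonal.

**Theorem 5C. The Weight $S_{11}$.** A pattern containing the diagonal is safe for $P=S_{11}$ if and only if it is full block triangular.

In that case order the variables accordingly, let $S_{11}=RR'$ with $R$ lower triangular, and put $\tilde S_{ij}=R^{-1}S_{ij}R'^{-1}$. Then $\hat F_{\mathcal L}=RXR^{-1}$, where the free part of block row $r$ of $X$ is
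$$X_{r,\le r}=2(\tilde S_{10})_{r,\le r}\,\big[(I+\tilde S_{00})_{\le r,\le r}\big]^{-1}, \tag{5.1}$$
and $\rho(\hat F_{\mathcal L})\le\hat\kappa$ on every regular record.

*Proof.* See the appendix.

*Remarks.*

(f) The processes supplied by Lemma 2 need not obey the restriction. However, in each unsafe case of Sections 4 and 5, the proofs give a regular record with $\rho(\hat F_{\mathcal L})>1$ for every large $T$. Such records form an open set. So even a correctly specified stationary Gaussian VAR(1) with non-singular noise gives an unstable estimate with positive probability.

(g) These results concern the FB criterion. They do not rule out stable sparse estimation by other methods.

## 6. Examples

### 6.1 Some Common Classes

For $P=I$, Theorem 4 shows that the following classes are safe, as are their intersections:

- symmetric matrices;
- reciprocal matrices, for which $F'=\Sigma F\Sigma$ with a given diagonal sign matrix $\Sigma$;
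- matrices commuting with a given group of orthogonal matrices, such as circulants;
- all polynomials in a given symmetric matrix.

The following classes are not closed under squaring, so they are unsafe for every fixed weight:

- tridiagonal matrices, and Toeplitz matrices, when $n\ge3$;
- the network model $F=aI+bW$, where $W$ is the adjacency matrix of a connected undirected graph that is not complete.

By Theorem 5A, all acyclic patterns and all block-cyclic patterns with full blocks are safe for diagonal weights.

### 6.2 Two Weights on the Same Process

Take
$$A=\begin{bmatrix}1&-0.8\\-0.8&1\end{bmatrix},\qquad C=\begin{bmatrix}0.95&-0.59\\-0.93&0.95\end{bmatrix}.$$
Here $\|A^{-1/2}CA^{-1/2}\|_2\approx0.991$, so these are the moments of a stable VAR(1). Solving the normal equations gives the following spectral radii for $\h F(A,C)$.

| Weight | Diagonal pattern | Upper triangular pattern |
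|---|---|---|
| $P=I$ | $0.95$ | $1.05$ |
| $P=S_{11}$ | $\approx1.033$ | $0.95$ |

For instance, the estimate in the upper right cell is $\left[\begin{smallmatrix}1.05&0.25\\0&1.05\end{smallmatrix}\right]$. Each weight fails on the pattern for which the other is safe.

## 7. Conclusions

For a fixed weight and a linear class containing the identity, the FB stability guarantee is equivalent to closure under time reversal and squaring. We also classified all safe sparsity patterns for fixed diagonal weights, and all safe patterns containing the diagonal for the weight $S_{11}$. A rank restriction alone never destroys the guarantee.

Two cases remain unclassified. For fixed weights, these are the general classes without the identity. For $P=S_{11}$, they are the classes other than patterns containing the diagonal.

## 8. Appendix: Proofs

We use two lemmas. The second is standard perturbation theory.

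**Lemma W.** Let $X\in\mathcal L$ have $\|X\|_2=1$, and let its leading part $W$ have rank $r$. If $\langle W,\pi C\rangle\le r$ for every contraction $C$, then $W\in\mathcal L$.

*Proof.* Let $\pi W=\sum_jh_ju_jv_j'$ be a singular value decomposition with all $h_j>0$. Taking $C=\sum_ju_jv_j'$ gives $\sum_jh_j\le r$. On the other hand,
$$\sum_jh_ju_j'Xv_j=\langle\pi W,X\rangle=\langle W,X\rangle=r .$$
So $\sum_jh_j=r$, and $u_j'Xv_j=1$ for every $j$. The second fact allows at most $r$ terms. By Cauchy–Schwarz, $\|\pi W\|^2\ge r=\|W\|^2$. Hence $\pi W=W$. $\square$

**Lemma P.** Let $U$ and $D$ be real or complex square matrices with disjoint spectra, and let $X=\operatorname{diag}(U,D)+\Delta$. For small $\Delta$ there is $Y=O(\|\Delta\|)$ with
$$YU-DY=\Delta_{21}+O(\|\Delta\|^2),$$
such that every eigenvalue of $U+\Delta_{11}+\Delta_{12}Y$ is an eigenvalue of $X$.

*Proof.* The map $Y\mapsto YU-DY$ is invertible. So the implicit function theorem solves $X_{21}+X_{22}Y=Y(X_{11}+X_{12}Y)$, which says that the graph of $Y$ is invariant under $X$. $\square$

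### Proof of Theorem 3B

Take $P=I$. Sufficiency is Theorem 3A with $m=n$.

Conversely, the Lyapunov inequality and Lemma 2 show that $\pi C=\hat F(I,C)$ is a contraction whenever $C$ is. By Lemma W, the leading part of every non-zero $X\in\mathcal L$ lies in $\mathcal L$. Subtracting $\sigma_1W_1$ and repeating, all parts of $X$ lie in $\mathcal L$. Hence $XX'X=\sum_j\sigma_j^3W_j\in\mathcal L$. $\square$

### Proof of Theorem 4

Take $P=I$. Closure under squaring gives closure under $\circ$, and
$$XX'X=2X\circ(X\circ X')-X^2\circ X'.$$
So (2) implies (3). Theorem 3A shows that (3) implies (1). By Lemma 2, it remains to derive (2) from the assumption
$$\rho(\hat F(A,C))\le1\quad\text{for every admissible }(A,C). \tag{8.1}$$
Here $\hat F(A,C)$ is the $X\in\mathcal L$ with $A\circ X-C\perp\mathcal L$. Let $\mathcal L_+$ and $\mathcal L_-$ be the spaces of symmetric and of skew-symmetric matrices in $\mathcal L$.

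**Step 1. The parts of a normal element lie in $\mathcal L$.**

Let $X\in\mathcal L$ be normal with $\|X\|_2=1$. In a suitable orthonormal basis $X=\operatorname{diag}(U,D)$, where $U$ is orthogonal of size $r$ and $\|D\|_2<1$. Its leading part is $W=\operatorname{diag}(U,0)$.

For a contraction $C$ and $0<t<1$, the pair $(I,(1-t)X+tC)$ is admissible. Its estimator is $X+t(\pi C-X)$. By (8.1), the reduced matrix in Lemma P has determinant of modulus at most one. Taking logarithms,
$$t(\langle W,\pi C\rangle-r)+O(t^2)\le0 .$$
Lemma W gives $W\in\mathcal L$. Subtracting $W$ and repeating gives the remaining parts.

For $M\in\mathcal L_+$, apply this to $M+cI$ with $c$ large. Then $\mathcal L_+$ contains the spectral projectors of $M$. So $\mathcal L_+$ is closed under squaring, and hence under $\circ$.

For $\Omega\in\mathcal L_-$, write $\Omega=\sum_j\omega_jV_j$ in parts. Each $V_j$ is skew-symmetric, and $E_j=-V_j^2$ is an orthogonal projector. The parts of $\Omega$ give $V_j\in\mathcal L$. The parts of $I+\Omega$ give $E_j+\omega_jV_j\in\mathcal L$. Therefore
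$$V_j\in\mathcal L_-,\qquad E_j\in\mathcal L_+,\qquad\Omega^2\in\mathcal L_+,\qquad\Omega^3\in\mathcal L_- . \tag{8.2}$$

**Step 2. $\mathcal L$ is closed under transposition.**

Let $\pi_+$ be the orthogonal projection onto $\mathcal L_+$. It preserves positive semi-definiteness, since $\langle\pi_+N,E\rangle=\langle N,E\rangle$ for each spectral projector $E$ of $\pi_+N$.

Suppose $K\in\mathcal L$ and $K_s\notin\mathcal L$. After subtracting $\pi_+K_s$ and rescaling, we may assume that $K_s\perp\mathcal L_+$ and $0<\|K_s\|_2<1$. In particular $\operatorname{tr}K=0$.

Put $H=\pi_+(K_s^2)\ge0$. It is non-zero because $\operatorname{tr}H=\|K_s\|^2$. Let $E\in\mathcal L_+$ be the projector onto its range. Then $\langle K_s^2,I-E\rangle=0$, so $K_sE=EK_s=K_s$. Set
$$A=I-K_s,\qquad \tilde K=K+\epsilon E-\epsilon^2I\in\mathcal L .$$
For small $\epsilon>0$,
$$\operatorname{tr}\tilde K>0,\qquad\pi_+(A\circ\tilde K_s)=\epsilon E-\epsilon^2I-H<0 .$$

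Within the symmetric matrices, the orthogonal complement of $\{G_s:G\perp\mathcal L\}$ is $\mathcal L_+$. So there is $G\perp\mathcal L$ with
$$(A\circ\tilde K+G)_s=\pi_+(A\circ\tilde K_s)<0 .$$
Put $C=A+h(A\circ\tilde K+G)$. Then $A^{-1/2}CA^{-1/2}=I+hN$ with $N_s<0$, so $(A,C)$ is admissible for small $h>0$. Its estimator is $I+h\tilde K$, whose trace exceeds $n$. This contradicts (8.1). Hence $\mathcal L=\mathcal L_+\oplus\mathcal L_-$.

**Step 3. Reduction of the mixed product.**

By Steps 1 and 2, closure under squaring will follow once $M\circ\Omega\in\mathcal L$ for all $M\in\mathcal L_+$ and $\Omega\in\mathcal L_-$. It is enough to prove, for all such $M$ and $\Omega$, that
$$M\circ\Omega\perp\mathcal L_-\quad\Longrightarrow\quad M\circ\Omega=0 . \tag{8.3}$$
Indeed, $\Omega\mapsto\pi(M\circ\Omega)$ is self-adjoint on $\mathcal L_-$, so it has a basis of eigenvectors. If $\Omega$ has eigenvalue $\mu$, then (8.3) applied to $M-\mu I$ gives $M\circ\Omega=\mu\Omega\in\mathcal L$.

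Assume the left side of (8.3). Fix a part $V$ of $\Omega$, write $\Omega=\omega V+\Omega_2$, and put $E=-V^2$. It suffices to show that $M\circ V=0$. Use blocks relative to the ranges of $E$ and $I-E$, and put
$$M_c=\tfrac12(EME-VMV),\qquad d=VM_{12},\qquad G=\begin{bmatrix}0&d\\-d'&0\end{bmatrix}.$$
The matrix $M_c$ is the orthogonal projection of $M$ onto the matrices that are supported on the first diagonal block and commute with $V$. We have
$$M\circ V=VM_c+\tfrac12G .$$

Polarizing the cubic relation in (8.2), and using $V\Omega_2=\Omega_2V=0$, shows that the maps
$$\mathcal TN=EN+NE-VNV,\qquad\mathcal RN=VN\Omega_2+\Omega_2NV$$
preserve $\mathcal L_-$. They are self-adjoint, so they also preserve its orthogonal complement.

Split $M\circ\Omega$ into three pieces. Its first diagonal block is $\omega VM_c$, its off-diagonal piece is $\frac12(\omega-\mathcal R)G$, and the third piece is its second diagonal block. The map $\mathcal T$ multiplies these by $3$, $1$ and $0$ respectively. So each piece is orthogonal to $\mathcal L_-$.

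The non-zero eigenvalues of $\mathcal R$ are, up to sign, singular values of $\Omega_2$. These differ from $\omega$, so $\omega-\mathcal R$ is invertible. Since $VM_c$ and $G$ are skew-symmetric, we conclude that
$$VM_c\perp\mathcal L,\qquad G\perp\mathcal L . \tag{8.4}$$

In the last two steps put $c=\frac45$, $s=\frac35$ and $U=cE+sV\in\mathcal L$.

**Step 4. $M_c=0$.**

The matrix $C_t=U\exp(tVM_c)$ is a contraction for every real $t$. By (8.4),
$$\hat F(I,C_t)=U+t\,\pi(cVM_c-sM_c)+O(t^2)=U-tsH+O(t^2),$$
where $H=\pi M_c$ is symmetric.

Let $\mu$ be an eigenvalue of the compression of $H$ to $\ker(V-\mathrm iI)$. It is real. By Lemma P, the estimator has an eigenvalue $c+\mathrm is-ts\mu+o(t)$. If $\mu\ne0$, this leaves the unit disc for one sign of $t$.

So the compression vanishes, and by conjugation so does the compression to $\ker(V+\mathrm iI)$. The matrix $M_c$ is block diagonal on these two spaces and zero elsewhere. Hence $\|H\|^2=\langle H,M_c\rangle=0$. Finally,
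$$\|M_c\|^2=\langle M_c,M\rangle=\langle H,M\rangle=0 .$$

**Step 5. $G=0$.**

Put $K=[M,E]$ and $R_t=\exp(tK)$. Then $R_t$ is orthogonal and $[K,V]=G$. The identity
$$[K,N]=4M\circ(E\circ N)-4E\circ(M\circ N)$$
shows that conjugation by $R_t$ preserves $\mathcal L_+$. Define
$$E_t=R_tER_t'\in\mathcal L_+,\qquad V_t=R_tVR_t'=V+tG+O(t^2),$$
$$A_t=E_t+\tfrac15(I-E_t),\qquad O_t=cE_t+sV_t+(I-E_t).$$
The matrix $O_t$ is orthogonal and commutes with $A_t$, so $(A_t,A_tO_t)$ is admissible.

The estimator $X_t$ for this pair is the projection of $O_t$ onto $\mathcal L$ in the inner product $\langle N_1,A_t\circ N_2\rangle$. Symmetric and skew-symmetric matrices are orthogonal in this inner product, and the symmetric part of $O_t$ already lies in $\mathcal L$. So
$$X_t=O_t+s(\hat V_t-V_t),$$
where $\hat V_t$ is the projection of $V_t$ onto $\mathcal L_-$.

Put $D_t=R_t'(\hat V_t-V_t)R_t$. We have $V\in\mathcal L_-$ and $A_0\circ G=\frac35G\perp\mathcal L_-$, and the projection depends smoothly on $t$. Hence $D_t=-tG+O(t^2)$.

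A projection is orthogonal to its residual, so $\langle V+D_t,A_0\circ D_t\rangle=0$. Since $A_0\circ V=V$ and $\|G\|^2=2\|d\|^2$, this gives
$$\langle V,D_t\rangle=-\tfrac65t^2\|d\|^2+O(t^3).$$

Now regard $U$ as a matrix on the range of $E$, so that $R_t'X_tR_t=\operatorname{diag}(U,I)+sD_t$. The reduced matrix in Lemma P is
$$U+s(D_t)_{11}-s^2t^2dd'(U-I)^{-1}+O(t^3).$$
Here $(D_t)_{11}=O(t^2)$ is skew-symmetric. Also $(U-I)^{-1}U'=(U-I)^{-1}-U'$ has symmetric part $-(\frac12+c)I$. So the logarithm of the modulus of the determinant of the reduced matrix is
$$s^2\langle V,D_t\rangle+s^2t^2(\tfrac12+c)\|d\|^2+O(t^3)=\tfrac1{10}s^2t^2\|d\|^2+O(t^3).$$
By (8.1) this cannot be positive, so $d=0$.

Steps 4 and 5 give $M\circ V=0$. This proves (8.3), and the theorem follows. $\square$

### Proof of Theorem 5A

A diagonal change of coordinates preserves the pattern, so take $P=I$.

**Sufficiency.** Let $X$ be the estimator, and let $(u,v)$ be a leading singular pair of one of its rectangular blocks, padded with zeros. The rows and columns of that block contain no other free entries. So $(u,v)$ is a singular pair of $X$, and $uv'\in\mathcal L$. By Lemma 3, the block has norm at most $\hat\kappa$.

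Deleting the bad entries of $X$ therefore leaves a matrix of norm at most $\hat\kappa$. The deleted entries lie on no cycle, so they do not occur in the characteristic polynomial. Hence $\rho(X)\le\hat\kappa$.

**Bad edges.** Let $(i,j)$ be bad. Let $\mathcal I$ be the set of rows with a free entry in column $j$, and $\mathcal J$ the set of columns with a free entry in row $i$. Either $\mathcal I\times\mathcal J$ contains an entry $(k,l)$ that is not free, or the block extends beyond $\mathcal I\times\mathcal J$. In the second case some free $(k,l)$ satisfies exactly one of $k\in\mathcal I$ and $l\in\mathcal J$. In both cases $k\ne i$, $l\ne j$, and
$$\text{exactly two of }(k,l),\ (i,l),\ (k,j)\text{ are free.} \tag{8.5}$$
Conversely, an edge $(i,j)$ satisfying (8.5) cannot lie in a rectangular block.

**A shortest cycle.** To prove necessity, let $Z$ be a shortest cycle containing a bad edge, and let $g$ be its length. Write $i^-$ and $i^+$ for the predecessor and successor of $i$ on $Z$. Define the permutation matrix $U$ by $(Ux)_i=x_{i^-}$.

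There are no other edges among the vertices of $Z$. To see this, suppose $j\to i$ with $i,j\in Z$ and $i\ne j^+$. This edge lies on a shorter cycle, so its block is rectangular. That block contains $i^-\to i$ and $j\to j^+$, and therefore also $i^-\to j^+$. The edges $j\to i$ and $i^-\to j^+$ close two shorter cycles, which together contain every bad edge of $Z$. This contradicts the choice of $Z$.

**Case I: (8.5) holds for some $i\in Z$, $j=i^-$ and $k,l\notin Z$.**

We allow $k=l$. Fix $k$ and $l$, and let $i$ range over $Z$ from now on. Vectors in $\mathbb R^{n-g}$ are indexed by the vertices outside $Z$. Let $o_i$ be the indicator vector of the out-neighbours of $i^-$, and $\nu_i$ that of the in-neighbours of $i$. Let $\mathbf 1$ be the vector of ones.

Take centred random vectors $\zeta^1,\zeta^0\in\mathbb R^{n-g}$ with identity variances and
$$\mathbb E[\zeta^1\zeta^{0\prime}]=\Gamma=\gamma e_ke_l',\qquad\gamma=\pm\tfrac12 .$$
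Their joint variance is non-singular. So there are linear functions $f^1,f^0\in\mathbb R^g$ of $(\zeta^1,\zeta^0)$ such that
$$f^1_i-f^0_{i^-}=o_i'\zeta^1-\nu_i'\zeta^0,\qquad\mathbb E[f^1_i\zeta^1]=\mathbb E[f^0_{i^-}\zeta^0]=\mathbf 1 .$$
With an independent standard normal $\xi\in\mathbb R^g$ and small $t>0$, put
$$x^1=tf^1+(I-t^2\operatorname{Var}f^1)^{1/2}U\xi,\qquad x^0=tf^0+(I-t^2\operatorname{Var}f^0)^{1/2}\xi .$$
The vectors $(x^1,\zeta^1/\epsilon)$ and $(x^0,\zeta^0/\epsilon)$ have the same positive definite variance. This variance and their cross-covariance form an admissible pair.

Put $\gamma_i=o_i'\Gamma\nu_i$. Both $x^1$ and $x^0$ have identity variance, and $x^1-Ux^0=t(f^1-Uf^0)+O(t^2)\xi$. Hence
$$2\,\mathbb E[x^1_ix^0_{i^-}]=2-t^2(\|o_i\|^2+\|\nu_i\|^2-2\gamma_i)+O(t^4).$$

Write the estimator as $\left[\begin{smallmatrix}\operatorname{diag}(a)U&\epsilon b\\ \epsilon c&D\end{smallmatrix}\right]$. Let $b_i$ be row $i$ of $b$, and $c_i$ column $i^-$ of $c$. In (2.1), multiply the off-diagonal blocks by $\epsilon$ and the last block by $\epsilon^2$, and let $\epsilon\to0$. The last block says that $D$ is $\Gamma$ restricted to the free entries. The other limiting equations are
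$$\begin{aligned}
b_i+tD'\mathbf 1+ta_i\mathbf 1&=2t(\mathbf 1+\Gamma'o_i-\nu_i)&&\text{on the support of }\nu_i,\\
c_i+tD\mathbf 1+ta_i\mathbf 1&=2t(\mathbf 1-o_i+\Gamma\nu_i)&&\text{on the support of }o_i,\\
2a_i+t\mathbf 1'b_i+t\mathbf 1'c_i&=2\,\mathbb E[x^1_ix^0_{i^-}].
\end{aligned}$$
This system is non-singular for small $t$, so the exact solutions converge to its solution. That solution has $a_i=1+O(t^2)$ and
$$\mathbf 1'b_i=t(2\gamma_i-\|\nu_i\|^2-\mathbf 1'D\nu_i)+O(t^3),\qquad\mathbf 1'c_i=t(2\gamma_i-\|o_i\|^2-o_i'D\mathbf 1)+O(t^3).$$
Substituting into the third equation,
$$2a_i=2+t^2(\mathbf 1'D\nu_i+o_i'D\mathbf 1-2\gamma_i)+O(t^4).$$

If $(k,l)$ is free, the bracket equals $\gamma(\nu_{il}-o_{ik})^2$. Otherwise it equals $-2\gamma\nu_{il}o_{ik}$. Choose the sign of $\gamma$ so that the bracket is non-negative for every $i$. By (8.5), it is positive for some $i$.

So $\prod_ia_i>1$ for small $t$. As $\epsilon\to0$, the estimator tends to a block diagonal matrix with first block $\operatorname{diag}(a)U$, whose spectral radius exceeds one. Lemma 2 shows that the pattern is unsafe.

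**Case II: Case I does not occur.**

Apply (8.5) to a bad edge of $Z$. One of $k,l$ must lie on $Z$. Reversing a record transposes both the pattern and the estimator, so we may assume $k\in Z$. Since $Z$ has no extra edges, $(k,j)$ is not free. Hence $l$ has edges to the distinct vertices $i,k\in Z$, and $l\notin Z$. All edges leaving $l$ are bad, and $g\ge2$.

No edge enters $l$ from $Z\cup\{l\}$. A loop at $l$ would be a shorter cycle with a bad edge. Suppose $m\to l$ with $m\in Z$. Then $l\to m^+$ is not an edge, since otherwise Case I would occur. List $Z$ from $m^+$ to $m$. The last out-neighbour of $l$ in this list is in position three or later. It closes a cycle through $l$ of length at most $g-1$, a contradiction.

We now construct an unstable record. Let $x_0,\dots,x_T\in\mathbb R^g$ with $x_T=0$. Suppose that a unit vector $w$, supported on $\{i,k\}$, satisfies $w'x_t=0$ for $t\ge1$. Put $r_t(a)=x_t-\operatorname{diag}(a)Ux_{t-1}$ and
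$$J_0(a)=\sum_{t=1}^T\Big\{\|r_t(a)\|^2-(w'r_t(a))^2+\|x_{t-1}-U'\operatorname{diag}(a)x_t\|^2\Big\}.$$
This is strictly convex if no coordinate vanishes for all $t\ge1$. We claim that the sequence can be chosen so that the minimizer $a^*$ has $|\prod_ma_m^*|>1$.

*For $g=2$,* use the coordinate order $(i,k)$ and take $x_0=(-2,1)'$, $x_1=(2,1)'$, $x_2=0$. Up to a constant,
$$J_0=\tfrac15(5-2a_i+2a_k)^2+\tfrac45(a_i+a_k)^2+(1-2a_i)^2+(2+a_k)^2 .$$
So $a_i^*=\frac57$ and $a_k^*=-\frac{20}{13}$. Their product is $-\frac{100}{91}$.

*For $g\ge3$,* exchange $i$ and $k$ if necessary so that $k^+\ne i$. Let the vector $x$ equal $1$ at $k$, equal $2$ from $k^+$ to $i^-$, and equal $3$ from $i$ to $k^-$. Take $x_t=x$ for all $t<T$. As $T\to\infty$, the terms of $J_0/T$ involving $a_i$ and $a_k$ tend to
$$\tfrac1{10}(10-6a_i-3a_k)^2+(2-3a_i)^2+(3-a_k)^2 .$$
So $a_i^*\to\frac{40}{69}$ and $a_k^*\to\frac{60}{23}$. The other coefficients solve scalar FB problems. This gives $a^*_{k^+}\to\frac45$, and the rest tend to $1$. The product tends to $\frac{640}{529}$, which proves the claim.

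By appending small states in $w^\perp$ and a final zero, we may also assume that $x_1,\dots,x_T$ span $w^\perp$. The numbers $z_{t-1}=w'r_t(a^*)$ are not all zero. If they were, $a^*$ would minimize the ordinary FB criterion for $Z$ alone. That criterion splits into scalar problems whose solutions have modulus at most one.

Give vertex $l$ the signal $\epsilon z_t$, with $z_T=0$. Write its column of coefficients as $\beta w/\epsilon+b$, where $b\perp w$. As $\epsilon\to0$, the quadratic $TJ$ for the pattern on $Z\cup\{l\}$ converges, coefficient by coefficient, to
$$J_0(a)+\sum_t(w'r_t(a)-\beta z_{t-1})^2+\sum_t(b'x_t)^2 .$$
This has the unique minimizer $(a,\beta,b)=(a^*,1,0)$, so it is strictly convex. For small $\epsilon$, the criterion on $Z\cup\{l\}$ is therefore strictly convex, and its minimizer has $|\prod_ma_m|>1$. Since row $l$ is zero, the spectral radius of this minimizer exceeds one.

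Finally, set all other variables to zero and append the states $\delta e_1,0,\delta e_2,0,\dots,\delta e_n,0$. This adds $\delta^2I$ to $TS_{00}$ and $TS_{11}$, and makes the record regular. The moments are block diagonal with respect to $Z\cup\{l\}$ and its complement. So the estimator vanishes outside the first block, and on that block it tends to the minimizer just found as $\delta\to0$. Hence the pattern is unsafe. Appending zeros gives such a record of every greater length. $\square$

### Proof of Theorem 5C

**Sufficiency.** The change of coordinates $y\mapsto R^{-1}y$ preserves the class and makes $P=S_{11}=I$. Equation (2.1) then separates by rows and gives (5.1).

The right side of (5.1) is the last block row of the unrestricted estimator for the first $r$ groups of transformed variables. The largest canonical correlation of those variables is at most $\hat\kappa$. By Theorem 3A, that estimator has norm at most $\hat\kappa$. So every diagonal block of $X$ has norm at most $\hat\kappa$, and $\rho(X)\le\hat\kappa$.

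**Necessity.** We first show that the class is unsafe if there are matrices $K$ and $N$ such that:

- $K\in\mathcal L$, and $K$ has the eigenvalue $1$;
- $N'\perp\mathcal L$;
- all eigenvalues of $K+N$ have negative real part.

By Lyapunov's theorem there is $A>0$ with $((K+N)A)_s<0$. Put $C=A+h(KA+AN')$. Since $(KA+AN')_s=((K+N)A)_s$, the pair $(A,C)$ is admissible for small $h>0$.

When $P=S_{00}=S_{11}=A$, the normal equation is $A^{-1}(FA-C)\perp\mathcal L$. For $F=I+hK$ its left side is $-hN'$. So $\hat F(A,C)=I+hK$, which has the eigenvalue $1+h$, and Lemma 2 applies.

We use this in two situations. On the coordinates not displayed, take $K=-I$ and $N=0$.

Suppose neither $(i,j)$ nor $(j,i)$ is free. On the coordinates $i,j$ take
$$K=\begin{bmatrix}1&0\\0&-2\end{bmatrix},\qquad N=\begin{bmatrix}0&2\\-2&0\end{bmatrix}.$$
Then $K+N$ has characteristic polynomial $\lambda^2+\lambda+2$.

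Suppose $(i,j)$ and $(j,k)$ are free but $(i,k)$ is not. The three indices are then distinct. On these coordinates take
$$K=\begin{bmatrix}1&1&0\\0&-3&1\\0&0&-3\end{bmatrix},\qquad N=-10\,e_ke_i'.$$
Then $K+N$ has characteristic polynomial $\lambda^3+5\lambda^2+3\lambda+1$.

Both polynomials pass the Routh–Hurwitz test. So a safe pattern is a reflexive, total and transitive relation. Such a relation is a full block triangular pattern. $\square$
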